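# The Indoctrination Game with Private Opinions: A Square-Root Law for the Vocal Minority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the indoctrination game of Ikan and Lagziel, with full exposure and linear costs, only the holders of the two most extreme opinions speak. We ask how large this vocal minority is when the players do not know each other's opinions. For $n$ independent opinions, drawn from a common density that is positive almost everywhere on an interval, the game has a unique equilibrium. When the density is continuously differentiable and bounded away from zero, we compute the equilibrium effort of every type up to a relative error $O(n^{-1/2})$. Moderates exert positive efforts that are exponentially small in $\sqrt n$, and any fixed share of the debate is produced by order $\sqrt n$ players. For uniform opinions, asymptotically $0.98\sqrt n$ players do half of the talking. Under the same assumptions, no equilibrium of any information structure in which players know their own opinions has a vocal minority of larger order.

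*Journal* classification numbers: C72; D72; D82.

## 1 Introduction

The word "private" has two meanings. An opinion may be private because it is one's own, or because nobody else knows it. In the indoctrination game of Ikan and Lagziel (2023), opinions are private only in the first sense. Players spend effort to make their opinions heard, they suffer from hearing distant ones, and everybody's opinion is known before a word is said.

Ikan and Lagziel show that only the two extreme opinions are voiced in equilibrium. So if all opinions are distinct, a debate among a million people has two speakers. This outcome requires each of the two to know that nobody is more extreme than she is. It also rests on a tie: for *every* moderate player, the marginal return to the first unit of effort exactly equals its cost. It is therefore natural to ask how large the vocal minority is when opinions are private in the second sense as well.

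We answer this question in three parts. Throughout, exposure is full, costs are linear, and the $n$ opinions are independent draws from a density $f$ that is positive almost everywhere on $[0,1]$. We call $f$ *regular* if it is continuously differentiable and strictly positive on $[0,1]$.

First, we solve the game. Theorem 1 shows that it has a unique equilibrium for every $n\ge2$. For regular $f$, Theorem 2 gives an explicit asymptotic formula for this equilibrium. Its *relative* error vanishes uniformly, so it describes the quietest players as accurately as the loudest. The silent majority turns into a whispering one: effort decays exponentially with the distance from the extremes, where distance is measured by $\sqrt{2n}\int\sqrt f$. In the limit, the quietest opinion is the median of the density proportional to $\sqrt f$.

Second, we count the speakers. For regular $f$, the number of players needed to produce a given share of the debate is asymptotic to an explicit constant times $\sqrt n$ (Corollary 2). For uniform opinions, half of the debate comes from $\sqrt2\log 2\cdot\sqrt n\approx0.98\sqrt n$ players. This is close to the rule of thumb that Price (1963) proposed for scientific authorship, by which the square root of the number of contributors produces half of the output.

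Third, we ask whether a platform could broaden the debate by controlling what players know about each other. Theorem 3 and Corollary 3 show that it cannot improve on the order. For regular $f$, the vocal minority is at most of order $\sqrt n$ in every equilibrium of every information structure in which players know their own opinions. If both tails of the distribution have mass of order $x^\kappa$ within distance $x$ of the extremes, the maximal order is $n^{1/(1+\kappa)}$, and full privacy again attains it.

### 1.1 Relation to literature

The closest work is Ikan and Lagziel (2023), whose payoffs we use. A later version, Ikan, Lagziel and Raveh (2024), also presents the game as a full-information contest. The game descends from the contests with externalities of Linster (1993) and Esteban and Ray (1999). Extremists also crowd out moderates in Osborne, Rosenthal and Turner (2000) and in Klose and Kovenock (2015).

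Tullock contests with private costs are studied by Fey (2008), Ryvkin (2010) and Wasser (2013). Einy et al. (2015) and Ewerhart and Quartieri (2020) give general existence and uniqueness results under incomplete information. In those models a player cares about whether she wins, and not about who wins instead. Here a rival's type matters through its distance from one's own, and this is what produces a second-order differential equation for effort. To our knowledge, neither the equilibrium formula nor the bounds on the vocal minority have appeared before.

Several of our tools are standard. The uniqueness proof follows the monotonicity method of Rosen (1965), which Ui (2016) and Ewerhart and Quartieri (2020) apply to Bayesian games. We combine it with the classical identity behind the energy distance (see Székely and Rizzo, 2013). Existence is obtained by the familiar device of a vanishing lower bound on efforts. The differential equation is treated by the Liouville–Green method (Olver, 1974), and we prove the version that we need. Seeking predictions that hold for all information structures follows Bergemann and Morris (2016).

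## 2 The game

There are $n\ge2$ players. Their opinions $X_1,\dots,X_n$ are i.i.d. on $[0,1]$, with distribution function $F$ and a density $f$ that is positive almost everywhere. Player $j$ chooses an effort $e_j\ge0$. Put
$$
S=\sum_l e_l,\qquad T(x)=\sum_l e_l|x-X_l|,\qquad P(x)=\frac1S\sum_{l:\,X_l\le x}e_l .
$$
Thus $P$ is the distribution function of publicly observed opinions. If $S>0$, the payoff of player $j$ is
$$
U_j=-e_j-\frac{T(X_j)}{S}.
$$
If $S=0$, every player receives $-\ell$, for a fixed $\ell\in(0,\infty]$. The convention of Ikan and Lagziel corresponds to $\ell=\infty$.

An *information structure* assigns to each player a $\sigma$-field $\mathcal F_j$, with respect to which $X_j$ is measurable. It may contain arbitrary signals and randomization devices. A strategy is a non-negative $\mathcal F_j$-measurable random variable. An *equilibrium* is a profile from which no player can deviate and raise her expected payoff. We identify profiles that agree almost surely. The *private-opinion game* is the case $\mathcal F_j=\sigma(X_j)$.

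**Definition 1.** For $\gamma\in(0,1)$, the *size of the vocal minority*, $V_n(\gamma)$, is the least number of players whose efforts add up to at least $\gamma S$.

Under complete information, Theorem 1 of Ikan and Lagziel (2023) gives $V_n(\gamma)\le2$.

## 3 The whispering majority

We begin with a result that holds for every number of players.

**Theorem 1.** *The private-opinion game has a unique equilibrium, even if mixed strategies are allowed. It has the form $e_j=g_n(X_j)$, where $g_n:[0,1]\to[0,\frac14]$ is continuous, strictly quasi-convex and independent of $\ell$. In particular, $g_n$ vanishes at no more than one point.*

Uniqueness follows from a supporting lemma that applies to all information structures.

**Lemma 1.** *Every information structure has at most one equilibrium. In equilibrium, $S>0$ almost surely,*
$$
\mathbb E\left[T(X_j)/S^2\,\middle|\,\mathcal F_j\right]\le1\quad\text{with equality on }\{e_j>0\},\tag{1}
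$$
*and*
$$
\mathbb E S=\frac12-2\,\mathbb E\int_0^1\left(P(x)-\tfrac12\right)^2dx.\tag{2}
$$

It is not surprising that almost every type speaks, since otherwise all players could be silent at once. The question is how much each type speaks. The answer does not come from the penalty on a null debate, because $g_n$ remains an equilibrium when $\ell=0$.

For regular $f$, define
$$
\rho(x)=\frac{\sqrt{f(x)}}8\left[\frac{3+2x}{\sqrt{f(0)}}+\frac{5-2x}{\sqrt{f(1)}}\right],\qquad
\theta_n(x)=\int_0^x\left(\sqrt{2nf(y)}+\rho(y)\right)dy .
$$

**Theorem 2.** *Let $f$ be regular. As $n\to\infty$, uniformly in $x\in[0,1]$,*
$$
g_n(x)=\frac{1+O(n^{-1/2})}{\sqrt{8n}\,f(x)^{1/4}}\left[\frac{\exp(-\theta_n(x))}{f(0)^{1/4}}+\frac{\exp(\theta_n(x)-\theta_n(1))}{f(1)^{1/4}}\right].
$$
*Moreover,*
$$
\mathbb ES=\frac12-\frac{3}{8\sqrt{2n}}\left[\frac1{\sqrt{f(0)}}+\frac1{\sqrt{f(1)}}\right]+O(n^{-1}).
$$

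For uniform opinions $\rho\equiv1$, so $g_n$ is asymptotic to a multiple of $\cosh\big((\sqrt{2n}+1)(x-\frac12)\big)$.

The intuition is as follows. The return to speaking is convex in a player's opinion. Its curvature at $x$ is about $2nf(x)g_n(x)/S^2$, which is proportional to the expected volume of speech at $x$. A player's own effort lowers her marginal return by about $2g_n(x)/S$. In equilibrium the marginal return is the same for all types, and $S\approx\frac12$, so
$$
g_n''\approx2nf\,g_n .
$$
The term $\rho$ accounts for fluctuations in the two extreme camps. These vanish as $n$ grows, yet they change the effort of moderates by a constant factor.

The next corollary is immediate from Theorem 2.

**Corollary 1.** *Let $f$ be regular. Uniformly in $x$,*
$$
-\frac{\log g_n(x)}{\sqrt{2n}}\to\min\left\{\int_0^x\sqrt f,\ \int_x^1\sqrt f\right\}.
$$
*Hence the minimizer of $g_n$ converges to the point $x^*$ with $\int_0^{x^*}\sqrt f=\int_{x^*}^1\sqrt f$. In addition, $g_n(0)/g_n(1)\to\sqrt{f(1)/f(0)}$.*

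The last statement is the counterpart of Ikan and Lagziel's finding that members of the smaller extreme group are louder. Under complete information, average effort is inversely proportional to the size of the group. Here the effort at an extreme is inversely proportional to the square root of the density.

## 4 The size of the vocal minority

Although everybody speaks, almost all of the effort comes from opinions within distance of order $n^{-1/2}$ of the extremes. Write $\log_+=\max\{\log,0\}$.

**Corollary 2.** *Let $f$ be regular, fix $\gamma\in(0,1)$, and let $\tau>0$ solve $\sum_{y\in\{0,1\}}\big(1-\tau\sqrt{f(y)}\big)_+=2\gamma$. In the private-opinion game,*
$$
\frac{V_n(\gamma)}{\sqrt n}\to\sum_{y\in\{0,1\}}\sqrt{\frac{f(y)}2}\,\log_+\frac1{\tau\sqrt{f(y)}}\qquad\text{in probability.}
$$
*If $f(0)=f(1)$, the limit is $\sqrt{2f(0)}\,\log\frac1{1-\gamma}$.*

Two features stand out. The limit depends on the population only through its density at the two extremes. Also, when these two densities are equal, the vocal minority has the same shape in every population: it takes twice as many players to produce three quarters of the debate as to produce half of it.

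## 5 Arbitrary information

A platform may reveal some opinions, hide others, or send correlated recommendations. The next theorem bounds what any such policy can achieve. It holds for finite $n$ and does not require regularity.

**Theorem 3.** *Let $h\in(0,\frac14]$ satisfy $nh\cdot\min\{F(h),1-F(1-h)\}\ge1$.*

*(i) In every equilibrium of every information structure, and for every $d\in(0,\frac12)$,*
$$
\mathbb E\int_0^1\left(P(x)-\tfrac12\right)^2dx\le\frac{9h}4,\qquad
\mathbb E\left[\big(P(1-d)-P(d)\big)^2\right]\le\frac{9h}{2d}.
$$

*(ii) In the private-opinion game, $\max g_n\le5h/2$.*

When $h$ is small, part (i) says that public opinion is close to an even split between the two extremes, whatever the players know. Part (ii) says that under privacy no individual can carry much of the debate.

**Corollary 3.** *Suppose that $F(x)$ and $1-F(1-x)$ both lie between $cx^\kappa$ and $Cx^\kappa$ on $[0,1]$, for some $c,C,\kappa>0$. Fix $\gamma\in(0,1)$. Then $V_n(\gamma)/n^{1/(1+\kappa)}$ is bounded in probability, uniformly over all information structures and their equilibria. In the private-opinion game, it exceeds a positive constant with probability tending to one.*

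Regular densities have $\kappa=1$. For them, $\sqrt n$ is the largest possible order of the vocal minority.

## 6 In conclusion

The information that players hold about each other has a large but bounded effect on who is heard. For a regular distribution of opinions, the debate has two speakers when opinions are public, order $\sqrt n$ main speakers when they are private, and never more than that order. Privacy enlarges the vocal minority without moderating the debate, since the additional speakers are themselves nearly extreme. We have not determined the best constant that an information policy can attain, nor whether every information structure admits an equilibrium. Limited exposure and non-linear costs also lie outside our analysis.

## A Proof of Theorem 1

**Best replies.** Put $m=n-1$. Suppose that $m$ opponents use a measurable strategy $g:[0,1]\to[0,\frac14]$ that is positive almost everywhere. Define
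$$
R=\sum_{l=1}^m g(X_l),\qquad R'=\sum_{l=1}^{m-1}g(X_l),\qquad W(x)=\sum_{l=1}^m g(X_l)|x-X_l|.
$$
For $a>0$, let $K(a)=\mathbb E(a+R')^{-2}$ and
$$
\Phi(x,a)=\mathbb E\frac{W(x)}{(a+R)^2}=m\int_0^1|x-y|\,g(y)K\big(a+g(y)\big)f(y)\,dy.\tag{3}
$$
The function $\Phi$ is $C^1$, strictly convex in $x$ and strictly decreasing in $a$. Since $W\le R$, it is at most $1/(4a)$.

The payoff of type $x$ from effort $a$ is continuous and strictly concave on $[0,\infty)$, with derivative $\Phi(x,a)-1$. So there is a unique best reply $b(x)\in[0,\frac14]$, and
$$
b(x)-a\ \text{ has the sign of }\ \Phi(x,a)-1\qquad(a>0).\tag{4}
$$
It follows that $b$ is continuous and quasi-convex. If strategies $g_k$ converge pointwise to $g$, all of them of the above kind, then $\Phi_k\to\Phi$ by bounded convergence. By (4), $b_k\to b$ pointwise.

Where $a=b(x)>0$, the Cauchy–Schwarz inequality gives
$$
1=\Phi^2\le\mathbb E\frac W{(a+R)^3}\cdot\mathbb E\frac W{a+R}\le-\frac{\Phi_a}2 .
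$$
At such points the implicit function theorem yields
$$
|b'(x)|\le\frac12\,\mathbb E\frac R{(b(x)+R)^2}\le\frac12\,\mathbb E\frac1R.\tag{5}
$$

**A floor.** Let $\underline g:[0,1]\to(0,\frac14]$ be continuous. Consider the map $g\mapsto\max\{\underline g,b\}$ on $\{g\in C[0,1]:\underline g\le g\le\frac14\}$. Its image is equicontinuous by (5). Together with the pointwise convergence above, this makes the map continuous. Schauder's theorem gives a continuous $g$ with
$$
g=\max\{\underline g,b\}.\tag{6}
$$
By (4), $\Phi(x,g(x))\le1$, with equality where $g(x)>\underline g(x)$.

**Removing the floor.** Let $g_k$ solve (6) with $\underline g\equiv1/k$, for $k\ge4$. These functions are quasi-convex and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $g$.

When all $n$ players use $g_k$, we have $\mathbb E[T(X_j)/S^2]\le1$. The triangle inequality gives $T(X_1)+T(X_2)\ge|X_1-X_2|S$, so $\mathbb E[|X_1-X_2|/S]\le2$. By Fatou's lemma, $\sum_jg(X_j)>0$ almost surely. Hence $g>0$ almost everywhere. Passing to the limit in (6) gives $g=b$, so $g_n:=g$ is a continuous symmetric equilibrium for every $\ell\ge0$.

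Let $x<y<z$ and $a=\max\{g(x),g(z)\}$. Then $a>0$, since otherwise $g$ would vanish on $[x,z]$. By (4) and the strict convexity of $\Phi(\cdot,a)$, we get $g(y)<a$. Thus $g$ is strictly quasi-convex.

The profile remains an equilibrium when players are given independent randomization devices. Lemma 1, applied to this information structure, gives uniqueness. ∎

## B Proof of Lemma 1

The constant effort $1$ guarantees at least $-2$, so equilibrium payoffs and expected efforts are finite. Suppose that $\Pr(S=0)>0$. Adding $\eta>0$ to $e_1$ costs $\eta$, removes the loss $\ell$ on $\{S=0\}$, and does not raise the distance term elsewhere. This is profitable for small $\eta$. Hence $S>0$ almost surely.

Note that $T(X_j)$ does not depend on $e_j$. For $A\in\mathcal F_j$, the deviation to $e_j+\eta\mathbf 1_A$ is unprofitable, so
$$
\mathbb E\left[\mathbf 1_A\frac{T(X_j)}{S(S+\eta)}\right]\le\Pr(A).
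$$
Letting $\eta\downarrow0$ gives the inequality in (1). The deviation to $(1-\eta)e_j$ gives
$$
\mathbb Ee_j\le\mathbb E\frac{e_jT(X_j)}{S(S-\eta e_j)}.
$$
By bounded convergence, $\mathbb Ee_j\le\mathbb E[e_jT(X_j)/S^2]$. This forces equality in (1) on $\{e_j>0\}$.

For distribution functions $P,Q$ on $[0,1]$, put
$$
D(P,Q)=\iint|x-y|\,dP(x)\,dQ(y)=\int_0^1(P+Q-2PQ)\,dx .
$$
Then
$$
D(P,P)=\frac12-2\int_0^1\left(P-\tfrac12\right)^2,\qquad 2D(P,Q)-D(P,P)-D(Q,Q)=2\int_0^1(P-Q)^2 .
$$
Multiply (1) by $e_j$, sum over $j$ and take expectations. This gives $\mathbb ES=\mathbb ED(P,P)$, which is (2).

Let $e'$ be another equilibrium, with associated $S'$ and $P'$. Multiplying (1) by $e_j'$ instead gives
$$
\mathbb E\left[\frac{S'}SD(P,P')\right]\le\mathbb ES'=\mathbb ED(P',P').
$$
Adding the symmetric inequality, we obtain
$$
\mathbb E\left[\frac{(S-S')^2}{SS'}D(P,P')+2\int_0^1(P-P')^2\right]\le0 .
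$$
So almost surely $P=P'$, and $S=S'$ whenever $D(P,P)>0$. Opinions are almost surely distinct, so $e=e'$ whenever $D(P,P)>0$.

Finally, let $A=\{e_j>0,\ e_j\ne e_j'\}\in\mathcal F_j$. Since $D(P,P)\ge e_jT(X_j)/S^2$, we have $T(X_j)=0$ almost surely on $A$. By (1), $\Pr(A)=\mathbb E[\mathbf 1_AT(X_j)/S^2]=0$. Exchanging the roles of $e$ and $e'$ gives $e_j=e_j'$. ∎

## C Proof of Theorem 2

Put $\epsilon=n^{-1/2}$, $\underline f=\min f$ and $\bar f=\max f$. Throughout, $n$ is large, estimates are uniform in $x$, and constants depend only on $f$ and on the order of the moment considered.

The main difficulty is that moderate efforts are exponentially small. Rare profiles with no extremists could therefore dominate the expectation in (3). We exclude this by imposing an explicit floor and proving that it never binds. Let $\Lambda=6\sqrt{\bar f}$ and
$$
\underline g(x)=\frac\epsilon{12\Lambda}\Big[\exp(-\Lambda x/\epsilon)+\exp(-\Lambda(1-x)/\epsilon)\Big].
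$$
Then $m\int\underline g\,dF\le\frac1{216}$. Let $g$ solve (6), and define
$$
\mu=\mathbb ER,\qquad t(x)=\mathbb EW(x),\qquad v=\operatorname{Var}R,\qquad w(x)=\operatorname{Cov}(W(x),R).
$$
Since $W(0)+W(1)=R$, we have $t(0)+t(1)=\mu$ and $w(0)+w(1)=v$. Also $t'(0)=-\mu$ and $t'(1)=\mu$.

**Step 1: a priori bounds.** Let $j\ge1$ be an integer. By Chernoff's bound, at least $\underline f\sqrt n/4$ of the $n-2$ opinions in $R'$ lie in $[0,j\epsilon]$, except with probability at most $\exp(-\underline fj\sqrt n/16)$. If $j\epsilon>1$, this holds surely. Hence
$$
\Pr\left(R'<\frac{\underline f}{48\Lambda}\exp(-\Lambda j)\right)\le\exp\left(-\frac{\underline fj\sqrt n}{16}\right).
$$
Summing over $j$ gives, for every fixed $k$,
$$
\mathbb ER^{-k}\le\mathbb E(R')^{-k}=O(1).\tag{7}
$$
In particular, $\mu$ is bounded away from zero.

Let all $n$ players use $g$. Since $\Phi(x,g(x))=1$ where $g>\underline g$,
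$$
n\int_{\{g>\underline g\}}g\,dF\le\mathbb E\sum_j\frac{e_jT(X_j)}{S^2}=\mathbb ED(P,P)\le\frac12 .
$$
Thus $\mu\le1$. By (5) and (7), $b$ is Lipschitz with a bounded constant. Since $\int b\,dF\le1/m$ and $\underline f>0$, it follows that $(\max b)^2=O(1/n)$. Therefore
$$
\max g=O(\epsilon).\tag{8}
$$

**Step 2: an expansion.** Let $Y=1$, or $Y=\sum_{l\le m}g(X_l)\psi(X_l)$ with $|\psi|\le1$. We claim that for fixed $k$ and $0\le a\le2\max g$,
$$
\mathbb E\frac Y{(a+R)^k}=\frac1{(a+\mu)^k}\left[\mathbb EY\left(1+\frac{k(k+1)v}{2\mu^2}\right)-\frac{k\operatorname{Cov}(Y,R)}\mu\right]+O(\epsilon^2).\tag{9}
$$

By (8) and $\mu\le1$, we have $m\int g^p\,dF=O(\epsilon^{p-1})$ for $p\ge1$. Rosenthal's inequality then shows that $R-\mu$ and $Y-\mathbb EY$ are $O(\epsilon^{1/2})$ in every $L^p$. Their joint third central moments are sums of individual ones, and so are $O(\epsilon^2)$.

Expand $(a+R)^{-k}$ to third order in $R-\mu$. The remainder is $O\big(|R-\mu|^4\min\{R,\mu\}^{-k-4}\big)$. By Hölder's inequality and (7), it contributes $O(\epsilon^2)$. Moreover,
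$$
\mathbb E[Y(R-\mu)^2]=v\,\mathbb EY+O(\epsilon^2),\qquad\mathbb E[Y(R-\mu)^3]=O(\epsilon^2).
$$
Replacing $a+\mu$ by $\mu$ in the correction terms costs $O(\epsilon^2)$. This proves (9).

In particular, the left side of (9) equals $\mu^{-k}\mathbb EY+O(\epsilon)$. The mean and variance of $R'$ differ from those of $R$ by $O(\epsilon^2)$, so the same argument gives
$$
K(a)=(a+\mu)^{-2}\left(1+3v/\mu^2\right)+O(\epsilon^2).\tag{10}
$$

**Step 3: the floor does not bind.** By (9), $t(x)\le\mu^2+O(\epsilon)$ everywhere, and $t(x)=\mu^2+O(\epsilon)$ where $g>\underline g$. Since $t(0)+t(1)=\mu$, we get $\mu\ge\frac12-O(\epsilon)$.

Let $d\nu=mg\,dF$. This measure has total mass $\mu$, and $\nu\{g>\underline g\}\ge\mu-\frac1{216}\ge\mu/2$. By the triangle inequality, for every $x$,
$$
2\mu\,t(x)\ge\iint|y-y'|\,d\nu(y)\,d\nu(y')=\int t\,d\nu\ge\frac{\mu^3}2-O(\epsilon).
$$
So $t\ge\mu^2/4-O(\epsilon)$. For $0<a\le2\max g$, equations (7), (9) and (10) now give
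$$
\tfrac13\le-\Phi_a\le5,\qquad K(a)\le5,\qquad-\Phi_x(0,a)=\Phi_x(1,a)\ge\tfrac12,\qquad\Phi_{xa},\Phi_{aa}=O(1).
$$
Since $g$ and $f$ are continuous, (3) shows that $\Phi$ is $C^2$, with
$$
\Phi_{xx}(x,a)=2m\,g(x)K\big(a+g(x)\big)f(x).
$$

Let $H(x)=\Phi(x,\underline g(x))$, and suppose that its minimum is at most $1$. We have $-\frac1{12}\le\underline g'(0)\le0$, so $H'(0)\le-\frac12+\frac5{12}<0$. Likewise $H'(1)>0$. The minimum is therefore attained at an interior point $x$, and $g(x)=\underline g(x)$ there by (4) and (6). Using $|\underline g'|\le\Lambda\sqrt n\,\underline g$ and $\underline g''=\Lambda^2n\underline g$, we find
$$
H''(x)=\Phi_{xx}+2\Phi_{xa}\underline g'+\Phi_{aa}(\underline g')^2+\Phi_a\underline g''\le n\underline g(x)\left[10\bar f+O(\epsilon)-12\bar f\right]<0 .
$$
This is a contradiction. Hence $H>1$ everywhere, so $g=b>\underline g$. By Theorem 1, $g=g_n$.

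**Step 4: a linear equation.** Now $\Phi(x,g(x))=1$ for all $x$, and $g$ is $C^2$. Thus $t=\mu^2+O(\epsilon)$ everywhere, which gives $\mu=\frac12+O(\epsilon)$ and $t=\frac14+O(\epsilon)$. At $a=g(x)$, equations (9) and (10) yield
$$
-\Phi_a=4+O(\epsilon),\quad K(2a)=4+O(\epsilon),\quad\Phi_x=4t'+O(\epsilon),\quad\Phi_{xa}=-16t'+O(\epsilon).
$$
Therefore $g'=-\Phi_x/\Phi_a=t'+O(\epsilon)$. In particular, $g'$ is bounded, and
$$
g'(0)=-\tfrac12+O(\epsilon),\qquad g'(1)=\tfrac12+O(\epsilon).\tag{11}
$$

Put $\omega(x)=\sqrt{2nf(x)}$, $\omega_0=\omega(0)$ and $\omega_1=\omega(1)$. Differentiating $\Phi(x,g(x))=1$ twice gives
$$
g''=(\omega^2+\omega r)g+\beta g',\tag{12}
$$
where the continuous functions $r$ and $\beta$ are defined by
$$
1+\frac r\omega=\frac mn\cdot\frac{K(2g)}{-\Phi_a},\qquad\beta=\frac{2\Phi_{xa}+\Phi_{aa}g'}{-\Phi_a}.\tag{13}
$$
The estimates above show that $r=O(1)$ and $\beta=O(|g'|+\epsilon)=O(1)$. Quasi-convexity and (8) give $\int_0^1|g'|=O(\epsilon)$, so $\int_0^1|\beta|=O(\epsilon)$.

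**Step 5: solving the equation.** Treat $r$ and $\beta$ as given, and let $z$ solve
$$
z'=-2\omega z-z^2+\beta z+\omega(r+\beta)-\omega',\qquad z(0)=0 .
$$
Recall that $\omega$ is of order $1/\epsilon$ and $\omega'=O(\omega)$. For a large constant $A$, the right side is negative at $z=A$ and positive at $z=-A$. So $z$ exists on $[0,1]$ and $|z|\le A$.

By substitution, $u_1(x)=\exp\big(-\int_x^1(\omega+z)\big)$ solves (12). Dividing the equation for $z$ by $2\omega$ gives
$$
z=\frac{r+\beta}2-\frac{\omega'}{2\omega}+\frac{\beta z-z^2-z'}{2\omega}.
$$
The integral of the last term over any subinterval is $O(\epsilon)$, as one sees by integrating $z'/\omega$ by parts. Hence
$$
u_1(x)=(1+O(\epsilon))\sqrt{\frac{\omega_1}{\omega(x)}}\exp\left(-\int_x^1\left(\omega+\frac r2\right)\right),\qquad\frac{u_1'}{u_1}=\omega+O(1).
$$
Reflecting the interval gives a second solution with
$$
u_0(x)=(1+O(\epsilon))\sqrt{\frac{\omega_0}{\omega(x)}}\exp\left(-\int_0^x\left(\omega+\frac r2\right)\right),\qquad\frac{u_0'}{u_0}=-\omega+O(1).
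$$

The two solutions are linearly independent, so $g=c_0u_0+c_1u_1$. Since $u_1'(0)$ and $u_0'(1)$ are exponentially small in $1/\epsilon$, (11) gives $c_i=(1+O(\epsilon))/(2\omega_i)$. We conclude that
$$
g(x)=\frac{1+O(\epsilon)}{2\sqrt{\omega(x)}}\left[\frac{\exp\left(-\int_0^x(\omega+r/2)\right)}{\sqrt{\omega_0}}+\frac{\exp\left(-\int_x^1(\omega+r/2)\right)}{\sqrt{\omega_1}}\right].\tag{14}
$$
It remains to show that $\int_0^1|r/2-\rho|=O(\epsilon)$.

**Step 6: identifying $r$.** Write (14) as $g=(1+O(\epsilon))(L_0+L_1)$. As $r$ is bounded and $f$ is $C^1$,
$$
L_0(x)=\frac1{2\omega_0}\exp\big(-\omega_0x+O(x+x^2/\epsilon)\big),\qquad L_0(x)=O\big(\epsilon\exp(-cx/\epsilon)\big)
$$
for some $c>0$. Consequently,
$$
L_0(x)^2=\frac{\exp(-2\omega_0x)}{4\omega_0^2}+O\big(\epsilon^2(x+x^2/\epsilon)\exp(-cx/\epsilon)\big).
$$
The same estimates hold for $L_1$ at the other endpoint, and $L_0L_1$ is exponentially small in $1/\epsilon$. Using $nf(0)=\omega_0^2/2$ and $nf(1)=\omega_1^2/2$, we obtain
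$$
m\int\psi g^2\,dF=\frac{\psi(0)}{16\omega_0}+\frac{\psi(1)}{16\omega_1}+O(\epsilon^2)
$$
for every $1$-Lipschitz $\psi$ with $|\psi|\le1$. This integral differs from $\operatorname{Cov}\big(\sum_{l\le m}g(X_l)\psi(X_l),R\big)$ by $O(1/m)$. Put $\zeta=1/\omega_0+1/\omega_1$. Up to errors $O(\epsilon^2)$,
$$
v=\frac\zeta{16},\qquad w(x)=\frac x{16\omega_0}+\frac{1-x}{16\omega_1},\qquad g(0)+g(1)=\frac\zeta2.\tag{15}
$$

Now apply (9) and (10) at $a=g(x)$, substituting $\mu=\frac12+O(\epsilon)$ and $t=\frac14+O(\epsilon)$ in the correction terms. Up to errors $O(\epsilon^2)$,
$$
1=\frac{t\,(1+12v-16w)}{(a+\mu)^2},\qquad-\Phi_a=\frac{2t\,(1+24v-24w)}{(a+\mu)^3},\qquad K(2a)=\frac{1+12v}{(2a+\mu)^2}.\tag{16}
$$
The first relation gives $t=\mu^2(1+4g-12v+16w)+O(\epsilon^2)$. Add its values at $0$ and $1$, and use (15):
$$
\frac1\mu=2+4\big(g(0)+g(1)\big)-8v+O(\epsilon^2)=2+\frac32\zeta+O(\epsilon^2).
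$$
Since $\mathbb ES=n\mu/m$, this proves the formula for $\mathbb ES$.

Eliminating $t$ from (16) gives $-\Phi_a=2(1+12v-8w)/(a+\mu)+O(\epsilon^2)$. By (13) and (15),
$$
1+\frac r\omega=\frac{1+8w}{2\mu}+O(\epsilon^2+g)=1+\frac{3+2x}{4\omega_0}+\frac{5-2x}{4\omega_1}+O(\epsilon^2+g).
$$
That is, $r/2=\rho+O(\epsilon+g/\epsilon)$. Since $\int_0^1g=O(\epsilon^2)$, we get $\int_0^1|r/2-\rho|=O(\epsilon)$. Substituting in (14) completes the proof. ∎

## D Proof of Corollary 2

By Theorem 2,
$$
\sqrt{8n}\,g_n\Big(s/\sqrt{2nf(0)}\Big)\to f(0)^{-1/2}\exp(-s)
$$
locally uniformly in $s\ge0$, and similarly at the other endpoint. Also, for some $c,C>0$,
$$
\sqrt n\,g_n(x)\le C\exp\big(-c\sqrt n\min\{x,1-x\}\big).
$$

Fix any $\tau'>0$, and consider the players whose effort is at least $\tau'/\sqrt{8n}$. In the variable $s$, their opinions near the endpoint $y$ asymptotically fill the interval $[0,s_y]$, where $s_y=\log_+\big(1/(\tau'\sqrt{f(y)})\big)$. So their expected number, divided by $\sqrt n$, tends to $\sum_y\sqrt{f(y)/2}\,s_y$. Their expected total effort tends to
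$$
\frac14\sum_y\big(1-\exp(-s_y)\big)=\frac14\sum_y\Big(1-\tau'\sqrt{f(y)}\Big)_+ .
$$
The normalized number, the total effort of these players, and $S$ all have variance $O(n^{-1/2})$. Hence they converge in probability to the limits of their means, and in particular $S\to\frac12$.

The limiting share of these players exceeds $\gamma$ if $\tau'<\tau$, and falls short of $\gamma$ if $\tau'>\tau$. Since the limiting number is continuous in $\tau'$, letting $\tau'\to\tau$ from both sides proves the claim. ∎

## E Proof of Theorem 3

**(i)** Put $J=\mathbb E\int_0^1(P-\frac12)^2$ and
$$
Y_0=\frac{\#\{j:X_j\le h\}}{nF(h)},\qquad Y_1=\frac{\#\{j:X_j\ge1-h\}}{n(1-F(1-h))}.
$$
Both variables have mean $1$ and variance at most $h$. Let $M=\int_0^1(1-P)$ be the mean of $P$, so that $\mathbb E(M-\frac12)^2\le J$. Let $\alpha$ be $(M-h)/(1-2h)$ truncated to $[0,1]$. Then $(1-2h)|\alpha-\frac12|\le|M-\frac12|$, and
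$$
\frac{T(x)}S\ge(1-2h)\alpha\ \text{ for }x\le h,\qquad\frac{T(x)}S\ge(1-2h)(1-\alpha)\ \text{ for }x\ge1-h .
$$
Multiply (1) by the $\mathcal F_j$-measurable weight
$$
\frac{\mathbf 1\{X_j\le h\}}{nF(h)}+\frac{\mathbf 1\{X_j\ge1-h\}}{n(1-F(1-h))},
$$
sum over $j$ and take expectations. With $Z=\alpha Y_0+(1-\alpha)Y_1$, this gives $(1-2h)\,\mathbb E[Z/S]\le2$. By the Cauchy–Schwarz inequality and (2),
$$
(1-2h)\big(\mathbb E\sqrt Z\big)^2\le2\,\mathbb ES=1-4J\le(1-2J)^2 .
$$
In particular, $(1-2h)\,\mathbb E\sqrt Z\le1-2J$.

For a lower bound, use $\sqrt Z\ge1+\frac12(Z-1)-\frac12(Z-1)^2$. We have $\mathbb E(Z-1)^2\le2h$, and
$$
(1-2h)\,\mathbb E(Z-1)=(1-2h)\,\mathbb E\left[(\alpha-\tfrac12)(Y_0-Y_1)\right]\ge-2\sqrt{hJ}.
$$
Hence $(1-2h)\,\mathbb E\sqrt Z\ge1-3h-\sqrt{hJ}$. The two bounds give $2J\le3h+\sqrt{hJ}$, so $J\le9h/4$.

For $x\le d$, the monotonicity of $P$ gives
$$
\left(P(x)-\tfrac12\right)^2+\left(P(1-x)-\tfrac12\right)^2\ge\tfrac12\big(P(1-d)-P(d)\big)^2 .
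$$
Integrating over $[0,d]$ and taking expectations yields the second inequality.

**(ii)** Write $g=g_n$. By (2), $n\int g\,dF\le\frac12$. By quasi-convexity, $g\ge g(h)$ either throughout $[0,h]$ or throughout $[h,1]$. Each of these intervals has probability at least $1/(nh)$, so $g(h)\le h/2$. Likewise $g(1-h)\le h/2$, and hence $g\le h/2$ on $[h,1-h]$.

Suppose that $a=g(x)\ge h/2$. By (4), $\Phi(h,a)\le1$ and $\Phi(1-h,a)\le1$. Since $W(h)+W(1-h)\ge(1-2h)R\ge R/2$, it follows that $\mathbb E[R/(a+R)^2]\le4$. By (5), $|g'(x)|\le2$. Every point lies within distance $h$ of $[h,1-h]$, so $\max g\le h/2+2h$. ∎

## F Proof of Corollary 3

Take $h=(cn)^{-1/(1+\kappa)}$, which satisfies the hypothesis of Theorem 3 for large $n$. Fix $A>0$ and let $d=Ah$.

By part (i) and Markov's inequality, the players with opinions outside $(d,1-d]$ produce at least a share $\gamma$ of the effort, except with probability at most $9/(2A(1-\gamma)^2)$. Their expected number is at most $2nCd^\kappa=2CA^\kappa/(ch)$. Taking $A$ large and applying Markov's inequality again shows that $hV_n(\gamma)$ is bounded in probability. None of these bounds depends on the information structure.

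In the private-opinion game, $\mathbb ES\to\frac12$ by (2) and part (i). By part (ii), $\operatorname{Var}S\le\max g_n\cdot\mathbb ES\to0$. So $S\ge\frac14$ with probability tending to one, and on this event
$$
V_n(\gamma)\ge\frac{\gamma S}{\max g_n}\ge\frac\gamma{10h}.
$$
∎
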